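\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tree}{\mathcal{T}}

\title{Parallel Balanced Allocations:\\ Optimal Load with Two Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel allocation of $m$ balls to $n$ anonymous bins, where the average load $d=m/n$ is at least a sufficiently large constant. Lenzen, Parter and Yogev gave an adaptive algorithm that reaches maximal load $d+O(1)$ with high probability (w.h.p.) in $O(\log\log d+\log^* n)$ rounds, and asked whether a symmetric algorithm can be faster.

We give symmetric algorithms that are \emph{non-adaptive}: each ball talks to just \emph{two} random bins, and sends and receives $O(1)$ messages in the worst case. For any constant $J$ and $d\geq d_0(J)$, they reach load $\lceil d+d^{-J}\rceil$ w.h.p.\ in $O(1+\log\log n/\log d)$ rounds. This load is the optimum $\lceil d\rceil$ unless $d$ is an integer or less than $d^{-J}$ below one, and the number of rounds is constant for $d\geq(\log n)^{\Omega(1)}$. For $m\geq n^{1+\Omega(1)}$ we reach load exactly $\lceil d\rceil$ w.h.p.\ in $O(1)$ rounds, even when $n$ divides $m$.

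We prove that these round bounds are asymptotically optimal for algorithms in which each ball talks to a constant number of uniformly random bins. For such algorithms and target loads up to $2d$, we determine exactly when a constant number of rounds suffices. Finally, an adaptive variant reaches load $\lceil d+d^{-J}\rceil$ w.h.p.\ in $O(1+\max\{0,\log^* n-\log^* d\})$ rounds with $O(m)$ messages.
\end{abstract}

\section{Introduction}
We consider the problem of placing $m$ balls into $n$ bins when all balls act at once and may exchange a few messages with the bins. Throughout, $d=m/n$ denotes the average load. If every ball goes to a random bin and $d\geq\log n$, the fullest bin exceeds the average by $\Theta(\sqrt{d\log n})$. No allocation has maximal load below $\lceil d\rceil$. We ask how close to this optimum one can get in few rounds, when the bins are anonymous and each ball has only two random bins to choose from.

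\paragraph{The Parallel Setting.}
For $m=n$, Azar et al.~\cite{ABKU} showed that inserting balls one by one, each into the emptier of two random bins, gives load $O(\log\log n)$. Adler et al.~\cite{ACMR} initiated the study of parallel versions of this process. Their algorithms are \emph{symmetric}, meaning that bins are anonymous and all balls, and all bins, run the same code. They are also \emph{non-adaptive}, meaning that each ball fixes its random bins before communication starts. Stemann's collision protocol~\cite{Ste} is of this type. It reaches constant load in $O(\log\log n)$ rounds for $m=n$, and load $O(d)$ in $O(1+\log\log n/\log d)$ rounds for larger $m$. Using adaptivity, Lenzen and Wattenhofer~\cite{LW} obtained load $2$ for $m=n$ in $\log^* n+O(1)$ rounds with $O(n)$ messages.

\paragraph{The Heavily Loaded Case.}
When $m\gg n$, the quantity of interest is the additive excess over $d$. For the sequential two-choice process it is $O(\log\log n)$~\cite{BCSV}. In the parallel setting, the best result we know of in the literature is the main theorem of Lenzen, Parter and Yogev~\cite{LPY}: a symmetric algorithm with load $d+O(1)$, $O(\log\log d+\log^* n)$ rounds and $O(m)$ messages, w.h.p. That algorithm is adaptive, and a ball may send up to $O(\log n)$ messages. They also show that, unless $n$ is tiny compared to $d$, the $\log\log d$ term is necessary for \emph{threshold} algorithms in which balls contact $O(1)$ random bins per round. They leave open whether a faster symmetric algorithm exists.

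\paragraph{Our Results.}
We answer this question in the model of~\cite{LPY}, and we also lower the load and remove the adaptivity. In a \emph{$q$-choice algorithm}, each ball draws $q$ bins uniformly and independently at the outset, communicates with these bins only, and commits to one of them. In Theorems~\ref{thm:main}, \ref{thm:perfect} and~\ref{thm:adaptive}, $m$ and $n$ are known to all, messages have $O(\log n)$ bits, and $d_0$ is a sufficiently large constant.

\begin{theorem}\label{thm:main}
Let $d\geq d_0$ and let $1\leq J\leq d^{1/100}$ be an integer. There is a symmetric $2$-choice algorithm that w.h.p.\ achieves maximal load at most $\lceil d+d^{-J}\rceil$ within
\[
O\Bigl(J^2+J\cdot\frac{\log\log n}{\log d}\Bigr)
\]
rounds. Each ball sends and receives $O(1)$ messages in the worst case.
\end{theorem}

The load is never more than $\lceil d\rceil+1$, and it equals the optimum $\lceil d\rceil$ whenever $\lceil d\rceil-d\geq d^{-J}$. For constant $J$ and $d\geq(\log n)^{\Omega(1)}$, the algorithm takes $O(1)$ rounds. Thus the lower bound of~\cite{LPY} is a limitation of threshold rules, and not of contacting few random bins. Our second result needs no slack at all.

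\begin{theorem}\label{thm:perfect}
Let $d\geq\ln^{50}n$. There is a symmetric $2$-choice algorithm that w.h.p.\ achieves maximal load exactly $\lceil d\rceil$ within $O(1+(\log n/\log d)^2)$ rounds. Each ball sends and receives $O(1)$ messages in the worst case.
\end{theorem}

In particular, if $m\geq n^{1+\Omega(1)}$ and $n$ divides $m$, all bins hold the same number of balls after $O(1)$ rounds. We complement both theorems with a lower bound.

\begin{theorem}\label{thm:lower}
Let $q\geq2$ and $L\geq d\geq1$, where $L$ is an integer, and let $s=nL-m$. Any $q$-choice algorithm that achieves maximal load at most $L$ with probability greater than $1-n^{-1/2}$ runs for
\[
\Omega\Bigl(\frac{\log\log n}{\log(qL)}+\frac{\log(n/(s+1))}{\log(qd)}\Bigr)
\]
rounds. This holds even with unique identifiers and messages of unbounded size.
\end{theorem}

So for constant $J$, the $O(1+\log\log n/\log d)$ rounds of Theorem~\ref{thm:main} are optimal among algorithms with a constant number of choices. The three theorems also characterize constant time.

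\begin{corollary}\label{cor:constant}
Let $d\geq d_0$, let $L\in[d,2d]$ be an integer, and let $s=nL-m$. Load at most $L$ can be achieved w.h.p.\ with $O(1)$ choices in $O(1)$ rounds if and only if $\log n\leq d^{O(1)}$ and $n/(s+1)\leq d^{O(1)}$. In that case two choices suffice.
\end{corollary}

\paragraph{Adaptive Algorithms.}
For small $d$, Theorem~\ref{thm:lower} shows that no $2$-choice algorithm can match the running time of~\cite{LPY}. Letting a few balls probe additional bins removes this obstacle, at the same load.

\begin{theorem}\label{thm:adaptive}
Let $J\geq1$ be a constant integer and $d\geq d_0(J)$. There is a symmetric adaptive algorithm that w.h.p.\ achieves maximal load at most $\lceil d+d^{-J}\rceil$ within $O(1+\max\{0,\log^* n-\log^* d\})$ rounds, using $O(m)$ messages in total and $O(\log n)$ per ball.
\end{theorem}

For all $d\geq d_0(J)$, this removes the $\log\log d$ term from the main theorem of~\cite{LPY} and replaces its $d+O(1)$ by $\lceil d+d^{-J}\rceil$. We claim nothing new for $d<d_0$, and we have not optimized constants or exponents.

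\paragraph{Additional Related Work.}
Good two-choice allocations are known to exist w.h.p. Sanders, Egner and Korst~\cite{SEK} obtain load $\lceil d\rceil+1$ by flow computations. Czumaj, Riley and Scheideler~\cite{CRS} obtain load $\lceil d\rceil$ for $d\geq C\log n$ by sequential local search. Bender et al.~\cite{BKSS} maintain a history-independent two-choice allocation of load $d+O(1)$. Their ``slice and spread'' routine has $\Theta(\log\log d)$ phases and reserves fresh second choices for each phase, a device that we also use. A two-choice allocation is an orientation of a random multigraph, so the problem is related to distributed orientation and degree splitting~\cite{GS,GHK,MNS}. Degree splitting, however, brings a vertex close to half of \emph{its own} degree, which here fluctuates by about $\sqrt d$.

\subsection{Our Approach in Brief}
\paragraph{The Two-Choice Algorithm.}
Place each ball in its first choice, and let $L$ be the target load. Call each unit of load above $L$ a \emph{token} and each unit of unused capacity a \emph{hole}. A ball can relay messages between its two bins, and by moving it can carry one token from the first to the second. Each bin therefore has about $d$ random links, and we use each link at most once.

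We do not match tokens to holes directly. Instead, both grow trees of links until they find a \emph{hub}. Hubs are rare enough that each attracts $d^{\Omega(1)}$ tokens and about as many holes. By the law of large numbers, a hub can pair off all but a $d^{-\Omega(1)}$ fraction of its tokens. Stage $j$ of this process takes $O(j+1)$ rounds. If $d\geq\ln^{50}n$, we can continue until a single hub pairs off all remaining tokens.

For smaller $d$, some bins receive far too many balls. We stop once tokens are much rarer than holes, and connect almost every bin to a hole. Overloaded bins then try to give away all their unused balls. The attempts that fail form small components, as in the shattering technique that goes back to Beck~\cite{Beck}. We resolve these components with a variant of the collision protocol~\cite{Ste}.

\paragraph{The Lower Bound.}
The first term comes from the symmetric tree argument of Adler et al.~\cite{ACMR}, adapted to large $d$. For the second term, we remove one ball and put it back. This changes loads only near the ball, so there must have been a hole near its random position. If holes are scarce, ``near'' has to mean a large radius.

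\section{Preliminaries}
\begin{definition}[With high probability]
An event holds w.h.p.\ if it has probability at least $1-n^{-c}$, where $c$ is an arbitrary fixed constant. We assume that $n$ is sufficiently large. The constant $d_0$ and the constants in our upper bounds may depend on $c$.
\end{definition}

We write $x^+=\max\{x,0\}$. A \emph{sample} is a sequence of uniformly random draws from a finite set, either with or without replacement. A function of sequences is \emph{$\lambda$-Lipschitz} if changing one entry changes its value by at most $\lambda$.

\begin{lemma}[Chernoff--Hoeffding bounds~\cite{Hoe}]\label{lem:chernoff}
Let $X$ be binomial or hypergeometric with mean at most $\mu$. Then $\mathrm{Var}[X]\leq\mu$, and $\E[e^{\xi X}]\leq\exp(\mu(e^\xi-1))$ for $\xi\geq0$. For $0\leq x\leq\mu$, we have $\Pr[|X-\E X|\geq x]\leq2e^{-x^2/(3\mu)}$.
\end{lemma}

\begin{lemma}[Bounded differences, cf.~\cite{McD}]\label{lem:mcd}
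If $Z$ is a $\lambda$-Lipschitz function of a sample of size at most $N$, then $\Pr[Z\geq\E Z+x]\leq\exp(-x^2/(8N\lambda^2))$ for $x\geq0$.
\end{lemma}
This is Azuma's inequality for the martingale that exposes the draws one at a time. Its increments are at most $2\lambda$, because the completions of two different values of a draw can be coupled to differ in at most two entries.

All our algorithms use the parameters
\[
k=\lfloor d^{1/24}\rfloor\qquad\text{and}\qquad\theta=e^{-\sqrt k}.
\]
Since $d\geq d_0$, we may assume that $k$ is large and that $k^{24}\leq d\leq2k^{24}$. The next lemma handles small and large $d$ together; a similar case distinction appears in~\cite{BKSS}.

\begin{lemma}\label{lem:rare}
Let $Z$ be a nonnegative, integer-valued, $d^2$-Lipschitz function of a sample of size at most $m$. If $\E Z\leq ne^{-k}$, then $Z\leq\theta n$ with probability $1-n^{-\omega(1)}$. Moreover, $k\max\{1,\theta n\}\geq\ln^{3/2}n$.
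\end{lemma}
\begin{proof}
If $k\geq\ln^{3/2}n$, then $\Pr[Z\geq1]\leq ne^{-k}=n^{-\omega(1)}$. Otherwise $d=n^{o(1)}$ and $\theta=n^{-o(1)}$, and Lemma~\ref{lem:mcd} with $x=\theta n/2$ bounds the failure probability by $\exp(-n^{1-o(1)})$. The last assertion holds in both cases.
\end{proof}

\section{The Parallel Two-Choice Algorithm}\label{sec:alg}
\paragraph{The Model.}
We use the synchronous model of~\cite{LPY}. In each round, balls first send messages to bins. Then bins send messages to balls that have contacted them in this or an earlier round, and then balls may commit. Balls and bins have private randomness and address each other only through local port numbers. In our algorithms, each ball has a tentative location, to which it commits at the end. Passing a message from one of a ball's bins to the other takes $O(1)$ rounds.

\paragraph{High-Level Description.}
Section~\ref{sec:search} describes the initialization and a search routine. Section~\ref{sec:stages} uses searches to cancel tokens against holes. We then finish in two different ways, proving Theorem~\ref{thm:perfect} in Section~\ref{sec:perfect} and Theorem~\ref{thm:main} in Section~\ref{sec:cleanup}. The analysis involves $O(\log^2n)$ events that hold w.h.p., and once such an event is established we assume that it occurs.

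\subsection{Initialization and Searches}\label{sec:search}
Let the integer $L\in[d,d+2)$ be the target load, and let $s=nL-m$. A bin of load $x$ has $(x-L)^+$ \emph{tokens} and $(L-x)^+$ \emph{holes}. There are always exactly $s$ more holes than tokens.

Each ball contacts its first choice and is located there. Let $X_u$ be the resulting load of bin $u$. Call $u$ \emph{regular} if $|X_u-d|\leq k^{13}$. A regular bin has at most $k^{13}$ tokens and at most $k^{13}+2$ holes.

\begin{claim}\label{cl:regular}
W.h.p., there are at most $\theta n$ irregular bins, and together they have at most $\theta n$ tokens and at most $\theta n$ holes.
\end{claim}
\begin{proof}
All three quantities are at most $Z=\sum_{u\text{ irregular}}(X_u+L)$, which is a $d^2$-Lipschitz function of the first choices. By Lemma~\ref{lem:chernoff}, a bin is irregular with probability at most $2e^{-k^2/6}$. By Cauchy--Schwarz, $\E Z\leq n\cdot3d\cdot(2e^{-k^2/6})^{1/2}\leq ne^{-k}$. Apply Lemma~\ref{lem:rare}.
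\end{proof}

We form $4k^2$ disjoint \emph{batches} of balls. Each regular bin contributes $k^{19}$ of its balls, chosen at random, to each batch. This is possible because $4k^{21}\leq d-k^{13}$. Balls that are in no batch are \emph{free}. Each batch is used at most once, and until then its second choices are independent of the execution. A batch is used in one of two directions.
\begin{itemize}
\item \emph{Forward.} The \emph{links} of a bin are the balls it contributed to the batch. Each link leads to the ball's second choice.
\item \emph{Backward.} All balls of the batch contact their second choices. The links of a bin are the balls that contact it, in uniformly random order. Each link leads to the ball's first choice.
\end{itemize}

\paragraph{The Search Routine.}
A forward or backward \emph{search of depth $h$} grows one tree from each of a set of \emph{roots}. Every tree node is \emph{hosted} by a bin, and the roots form level $0$. For $i=0,\ldots,h-1$, we use a new batch in the given direction as follows.
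\begin{enumerate}
\item A bin with fewer than $k^{18}$ links is \emph{deficient} and serves no node. Any other bin serves its level-$i$ nodes, up to a maximum of $k^{17}$.
\item A served node receives the next $k$ unused links of its host. Each of these links creates a child, which is hosted by the bin the link leads to.
\end{enumerate}
The nodes of level $h$ are the \emph{leaves}. A root is \emph{damaged} if some node of its tree in levels $0,\ldots,h-1$ is not served. An undamaged root has exactly $k^h$ leaves. The search takes $O(h)$ rounds.

Distinct tree edges are distinct balls. To \emph{shift} a root-to-leaf path means to move each of its balls from its first to its second choice. In a forward search, this transfers one unit of load from the host of the root to the host of the leaf. In a backward search, the transfer goes the other way. No other load changes.

We will repeatedly use the following property. Condition on the execution before a batch is used, and on the number of links that each bin has in this batch. This determines which nodes are served, and:
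\begin{quote}
$(\ast)$ In the forward direction, the hosts of the new nodes are a sample with replacement from all bins. In the backward direction, the balls that create the new nodes are a sample without replacement from the batch.
\end{quote}
The backward case holds because, given the link counts, the assignment of the batch's balls to link positions is a uniformly random bijection. At least $n/2$ bins are regular, and they contribute equally to the batch. So in both directions, a new node is hosted by any given bin with probability at most $2/n$, and by any given regular bin with probability at least $1/n$. Also, $x$ given new nodes all miss a given set of $B$ regular bins with probability at most $(1-B/n)^x$.

\begin{lemma}\label{lem:search}
Consider a search of depth $h\leq k$ from $N$ roots, where $Nk^h\leq nk^{16}$ and no bin hosts more than $k^{17}$ roots. W.h.p., at most $2k^{18}\theta n$ roots are damaged.
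\end{lemma}
\begin{proof}
Fix a level $i<h$, and let $R_v$ be the number of its nodes that bin $v$ hosts. The number of unserved nodes in this level is at most $Z+k^{17}Z'$, where $Z=\sum_v(R_v-k^{17})^+$ and $Z'$ is the number of deficient bins.

For $i=0$ we have $Z=0$. For $i\geq1$, by $(\ast)$ each $R_v$ is binomial or hypergeometric with mean at most $2k^{16}$. Hence
\[
\E[(R_v-k^{17})^+]\leq\E[e^{R_v-k^{17}}]\leq e^{4k^{16}-k^{17}}\leq e^{-k},
\]
and Lemma~\ref{lem:rare} gives $Z\leq\theta n$ w.h.p.

In the forward direction, only irregular bins are deficient. In the backward direction, a bin's number of links is binomial with mean in $[k^{19}/2,k^{19}]$, so it is deficient with probability at most $e^{-k}$. By Claim~\ref{cl:regular} or Lemma~\ref{lem:rare}, respectively, $Z'\leq\theta n$ w.h.p. Summing over the levels proves the lemma.
\end{proof}

\subsection{Canceling Tokens against Holes}\label{sec:stages}
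A stage has a parameter $T$, which is an upper bound on the current number of tokens.

\paragraph{The Procedure $\mathrm{Stage}(T)$:}
\begin{enumerate}
\item Set $\rho=\min\{1,T/(k^6n)\}$, and let $h$ be the least integer with $\rho k^h\geq k^2$. Each regular bin becomes a \emph{hub} independently with probability $\rho$.
\item Run a forward search of depth $h$, with one root for each token of a regular bin.
\item Select each hole of a regular bin independently with probability $p=T/(T+s)$. Run a backward search of depth $h$, with one root for each selected hole.
\item Each root that has a leaf hosted by a hub \emph{picks} the leftmost such leaf, and thereby that hub.
\item Each hub forms as many disjoint pairs as possible, each consisting of a token and a hole that picked it. For every pair, both paths are shifted.
\end{enumerate}
Steps 4 and 5 require three passes over the trees, so the stage takes $O(h)$ rounds. Each pair removes one token and one hole. No token or hole is ever created, so the bounds on their numbers per bin, and those of Claim~\ref{cl:regular}, remain valid.

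\begin{lemma}\label{lem:stage}
Let $T^*=\max\{k^7,k^{21}\theta n\}$ and $T^*\leq T\leq2nk^{13}$. If there are $t\leq T$ tokens before $\mathrm{Stage}(T)$, then w.h.p.\ there are at most $T/k$ afterwards.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rare}, both $T/k^6$ and $\rho n$ are at least $\ln^{3/2}n$. So w.h.p.\ the number $B$ of hubs satisfies
\[
\rho n/4\leq B\leq2\rho n\leq2T/k^6 .
\]
There are $t+s$ holes, and $t\leq p(t+s)\leq T$. The expected number of selected holes thus lies in $[t-\theta n,T]$. By Lemma~\ref{lem:chernoff}, the actual number lies in $[t-\theta n-T/k^3,\,2T]$ w.h.p.

Either $h=2$, or $k^h<k^9n/T\leq k^9/\theta$. In both cases $h\leq k$ and $2Tk^h\leq nk^{16}$, so Lemma~\ref{lem:search} applies to both searches. By $(\ast)$, an undamaged root has no leaf at a hub with probability at most $(1-\rho/4)^{k^h}\leq e^{-k^2/4}$. The expected number of such roots in a search is at most $2Te^{-k^2/4}\leq ne^{-k}$, so by Lemma~\ref{lem:rare} there are at most $\theta n$ of them w.h.p. Let $a$ and $b$ be the numbers of tokens and of holes that pick a hub. Since $k^{18}\theta n\leq T/k^3$, we obtain
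\begin{equation}\label{eq:ab}
t-3T/k^3\leq a\leq t\qquad\text{and}\qquad t-4T/k^3\leq b\leq2T.
\end{equation}

Now condition on everything up to the last level of both searches, as in $(\ast)$, and also on \emph{which} leaves are hosted by hubs. This fixes the picked leaves and the values $a$ and $b$. The hubs picked by the tokens are a sample with replacement from the $B$ hubs. The last balls on the paths picked by the holes are a sample without replacement from the $Bk^{19}$ balls that the hubs contributed to that batch. Let $A_z$ and $A'_z$ count the tokens and holes that pick hub $z$. These variables are binomial with mean $a/B$ and hypergeometric with mean $b/B$, respectively. The number of tokens that pick a hub but are not paired is
\[
\sum_z(A_z-A'_z)^+\leq(a-b)^++\sum_z|A_z-a/B|+\sum_z|A'_z-b/B|.
\]
By the variance bound, each of the last two sums has expectation at most $\sqrt{2TB}\leq2T/k^3$. Each is a $2$-Lipschitz function of a sample of size at most $2T$. By Lemma~\ref{lem:mcd}, it exceeds $3T/k^3$ with probability at most $e^{-T/(64k^6)}=n^{-\omega(1)}$. Together with~\eqref{eq:ab}, at most $(3+4+6)T/k^3\leq T/k$ tokens remain.
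\end{proof}

Initially there are at most $2nk^{13}$ tokens. Our algorithms run $\mathrm{Stage}(T_j)$ with $T_j=2nk^{13-j}$ for $j=0,1,\ldots$, and do so only while $T_j\geq T^*$. Stage $j$ has depth at most $j+2$, and Lemma~\ref{lem:stage} gives the following.

\begin{corollary}\label{cor:stages}
If $T_{j-1}\geq T^*$, then the first $j$ stages take $O(j^2)$ rounds and w.h.p.\ leave at most $T_j$ tokens.
\end{corollary}

Since $T^*\geq\theta n$, there are at most $k$ stages, and each uses at most $2k$ batches. At least $2k^2$ batches remain, which is more than we need below.

\subsection{Perfect Allocation}\label{sec:perfect}
\paragraph{The Algorithm $\A_{perfect}$:}
\begin{enumerate}
\item Initialize with $L=\lceil d\rceil$, and run the stages $j$ with $T_j\geq k^7$.
\item Each bin draws a random label from $\{1,\ldots,n^{\lceil c\rceil+3}\}$.
\item If $s\leq2k^7$, select all holes. Otherwise, select each independently with probability $2k^7/s$.
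\item Let $h$ be the least integer with $k^h\geq kn$. Run a forward search from the tokens and a backward search from the selected holes, both of depth $h$.
\item Each root picks a leaf whose host has the smallest label among the hosts of its leaves. The picked bins pair tokens with holes, and the paths are shifted, as in a stage.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
From $d\geq\ln^{50}n$ we get $\sqrt k=\omega(\log n)$, and so $k^{21}\theta n<1$. Hence $T^*=k^7$, all bins are regular, and Lemma~\ref{lem:search} leaves no root damaged. Step 1 runs $O(1+\log_kn)$ stages and leaves $t<k^7$ tokens.

If $s\leq2k^7$, then Step 3 selects $t+s\leq3k^7$ holes. Otherwise the expected number selected lies in $[2k^7,3k^7]$, and the actual number lies in $[k^7,4k^7]$ w.h.p. In both cases, between $t$ and $4k^7$ holes are selected. As $k^h<k^2n$ and $h\leq k$, Lemma~\ref{lem:search} applies to both searches.

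W.h.p.\ a single bin $z$ has the smallest label. By $(\ast)$, a root has no leaf at $z$ with probability at most $(1-1/n)^{kn}\leq e^{-k}$. There are at most $5k^7$ roots, so w.h.p.\ all of them pick $z$, and $z$ pairs every token with a hole. The algorithm takes $O((1+\log_kn)^2)=O(1+(\log n/\log d)^2)$ rounds. Messages are counted at the end of this section.
\end{proof}

\subsection{Removing the Last Tokens}\label{sec:cleanup}
We now prove Theorem~\ref{thm:main}. Suppose first that $d^J\geq n^{1/200}$. Then
\[
\ln n\leq200J\ln d\leq200d^{1/100}\ln d\leq d^{1/50},
\]
so Theorem~\ref{thm:perfect} applies and gives load $\lceil d\rceil$ in $O(J^2)$ rounds. From now on, assume that $d^J<n^{1/200}$, and set
\[
L=\lceil d+d^{-J}\rceil,\quad\delta=d^{-24J},\quad S=d^{2J},\quad\ell=\lceil\ln^2n\rceil,\quad w=\lceil2\log_d(S\ell)\rceil+1 .
\]
Then $nd^{-J}\leq s<2n$ and $\delta n\geq n^{0.88}$. Because $J\leq d^{1/100}$ and $\sqrt k=\Theta(d^{1/48})$, we also have $k^{21}\theta\leq\delta$. Hence $T^*\leq\delta n$.

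\paragraph{The Algorithm $\A_{two}$:}
\begin{enumerate}
\item \emph{Stages.} Initialize, and run the stages $j$ with $T_j>\delta n$. Call the bins that still have tokens \emph{overloaded}.
\item \emph{Portals.} Let $h$ be the least integer with $sk^h\geq nk^2$. Run a backward search of depth $h$ from all holes of regular bins. Each bin that hosts a leaf chooses one such leaf and becomes a \emph{portal} of the hole at its root.
\item \emph{Offers.} The overloaded bins \emph{wake} in step $0$. For $i=0,\ldots,w$ do:
\begin{enumerate}
\item Each bin that wakes in step $i$ has \emph{rank} $i$, and offers each of its free balls to that ball's second choice.
\item Portals pass offers up the tree from their chosen leaf. Each tree node passes on only the first offer it ever receives, and each root accepts only its first offer. Ties are broken arbitrarily.
\item An accepted ball moves to its second choice, and the path from the root to that portal's leaf is shifted. All other offered balls stay where they are and are called \emph{stuck}.
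\item If $i<w$, the second choices of these stuck balls wake in step $i+1$, unless they are already awake.
\end{enumerate}
\item \emph{Settling.} All awake bins are initially unsettled. For $i=1,\ldots,w$ do:
\begin{enumerate}
\item A stuck ball is \emph{pending} if it is still at its first choice, and that bin is unsettled and has rank at most $w-i$.
\item An unsettled bin of rank at most $w-i$ \emph{settles} if it is a choice of at most $d/2$ pending balls. It then takes all pending balls whose second choice it is.
\end{enumerate}
\end{enumerate}

By Corollary~\ref{cor:stages}, Step 1 consists of $O(J)$ stages, takes $O(J^2)$ rounds, and leaves at most $\delta n$ tokens w.h.p. In Step 2 we have $k^h<k^3n/s\leq S$, so $h\leq50J\leq k$. Steps 2 to 4 therefore take $O(Jw)$ rounds. Since $w=O(J+\log\log n/\log d)$, the running time is as claimed. It remains to bound the load.

\begin{claim}\label{cl:portals}
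W.h.p., all but at most $2\theta n$ bins are portals. Every portal is regular, and no hole has more than $S$ portals.
\end{claim}
\begin{proof}
There are at most $s+\delta n\leq2s$ roots and $2sk^h\leq2nk^3$, so Lemma~\ref{lem:search} applies. At least $s-\theta n-2k^{18}\theta n\geq s/2$ roots are undamaged, which gives at least $nk^2/2$ leaves. By $(\ast)$, a regular bin hosts none of them with probability at most $e^{-k^2/2}\leq e^{-k}$. Lemma~\ref{lem:rare} and Claim~\ref{cl:regular} give the first assertion. The others hold because backward links lead to regular bins, and a tree has at most $k^h\leq S$ leaves.
\end{proof}

\begin{claim}\label{cl:load}
At the end, every bin that has settled or was not overloaded has load at most $L$.
\end{claim}
\begin{proof}
In Step 3, each accepted offer lowers the load of the offering bin by one and fills one hole, and no hole is filled twice. In Step 4, a bin gains balls only at the moment it settles. This covers the bins that were not overloaded and never settle.

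Consider a bin just before it settles. Its load equals the number of its own free balls that it still holds, plus the number of balls it contributed to batches, plus the number of its holes that were filled, minus the number of its tokens removed in Step 1. The second and third terms sum to at most $4k^{21}+k^{13}+2\leq d/2$ for a regular bin, and to $0$ for an irregular bin. Its remaining free balls are all pending, and together with the balls it takes they number at most $d/2$. So its final load is at most $d\leq L$.
\end{proof}

We must show that all overloaded bins settle. We first record two properties of the random choices.

\begin{claim}\label{cl:graph}
W.h.p., both of the following hold.
\begin{enumerate}
\item[(a)] $\sum_{u:X_u>2d}e^{X_u/d}\leq\delta n$.
\item[(b)] For every set of $x$ bins with $1\leq x\leq n^{1/4}$, fewer than $x\sqrt d/4$ balls have both choices in the set.
\end{enumerate}
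\end{claim}
\begin{proof}
(a) We have $\E[2^{X_u}]\leq e^d$, and $X_u>2d$ implies $e^{X_u/d}\leq e^24^{-d}2^{X_u}$. So the sum has expectation at most $ne^2(e/4)^d\leq\delta n/2$. Also, $\Pr[X_u\geq0.1d\ln n]\leq n^{-d/20}$, so w.h.p.\ the sum is unchanged if we cap each term at $n^{0.1}$. The capped sum is a $2n^{0.1}$-Lipschitz function of $m\leq n^{1.005}$ first choices. Apply Lemma~\ref{lem:mcd} with deviation $\delta n/2\geq n^{0.88}/2$.

(b) Let $y=\lceil x\sqrt d/4\rceil$. Some set of size $x$ violates the claim with probability at most
\[
n^x\binom my\Bigl(\frac xn\Bigr)^{2y}\leq n^x\Bigl(\frac{dx}{n}\Bigr)^y\leq n^{x(1-\sqrt d/8)}.
\]
Sum over $x$ and use $d\geq d_0$.
\end{proof}

The \emph{stuck graph} has the awake bins as its vertices. Its edges are the stuck balls whose two choices are both awake at the end of Step 3.

\begin{claim}\label{cl:components}
W.h.p., every component of the stuck graph has at most $S\ell$ vertices.
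\end{claim}
\begin{proof}
Condition on Steps 1 and 2. The second choices of the free balls are still uniform and independent. Partition the bins into \emph{cells}: the portals of each hole form a cell, and every other bin is a cell by itself. Cells have size at most $S$. A cell is a \emph{seed} if it contains an overloaded bin or consists of a non-portal. There are at most $\delta n+2\theta n\leq2\delta n$ seeds. View each free ball as an arc from the cell of its first choice to the cell of its second choice, and say that a cell wakes when its first bin does.

Suppose that a non-seed cell wakes in step $i+1$. Then a ball offered to it in step $i$ got stuck. This can happen only if another ball was also offered to this cell by step $i$. So the cell receives two arcs from cells that woke strictly earlier.

We now merge cells into clusters, following an idea of Aizenman and Lebowitz~\cite{AL}. Start with the awake seeds as singleton clusters. Process the other awake cells in order of waking, and merge each with the clusters containing the tails of its two arcs. Finally, merge clusters along the edges of the stuck graph, one edge at a time. At all times, each cluster is connected by its internal arcs, and each of its non-seed cells receives two internal arcs. Each operation combines at most two clusters and at most one further cell. Hence, if a component of the stuck graph meets $\ell$ or more cells, then at some time there is a cluster with $x\in[\ell,2\ell]$ cells. If $a$ of these are seeds, the cluster spans at least
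\[
y=\max\{x-1,\,2(x-a)\}
\]
arcs. We show that w.h.p.\ no set of cells has this property.

Let $f_g$ be the number of arcs with tail $g$, and let $\varphi_g=e^{f_g/(dS)}$. A bin with $X_u>2d$ is irregular and thus a singleton seed. All other cells have $\varphi_g\leq e^2$. By Claim~\ref{cl:graph}(a), the $\varphi_g$ sum to at most $16\delta n$ over the seeds, and to at most $16n$ over all cells. Let $G=dS^2$, so that $G\leq d^{5J}\leq n^{1/40}$. A fixed set $W$ of $x$ cells, with $f=\sum_{g\in W}f_g$, spans at least $y$ arcs with probability at most
\[
\binom fy\Bigl(\frac{xS}{n}\Bigr)^y\leq(dS)^ye^{f/(dS)}\Bigl(\frac{xS}{n}\Bigr)^y=\Bigl(\frac{Gx}{n}\Bigr)^y\prod_{g\in W}\varphi_g .
\]
Summing over all $W$ with $a$ seeds and $x-a$ non-seeds gives at most
\[
\Bigl(\frac{Gx}{n}\Bigr)^y\,\frac{(16\delta n)^a}{a!}\,\frac{(16n)^{x-a}}{(x-a)!}\leq\delta^a(90G)^x\Bigl(\frac{Gx}{n}\Bigr)^{y-x}.
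\]
Note that $Gx/n<1$. If $a\geq x/4$, then using $y\geq x-1$ the bound is at most $n(90G\delta^{1/4})^x\leq n2^{-x}$. If $a<x/4$, then $y\geq3x/2$ and the bound is at most $(8100G^3x/n)^{x/2}\leq2^{-x}$. As $x\geq\ln^2n$, the sum over all $x$ and $a$ is $n^{-\omega(1)}$.
\end{proof}

\begin{claim}\label{cl:settle}
W.h.p., all overloaded bins settle.
\end{claim}
\begin{proof}
For $0\leq i\leq w$, let $U_i$ be the set of awake bins of rank at most $w-i$ that are unsettled after $i$ settling steps. Consider a ball that is pending in step $i\geq1$. Its first choice lies in $U_{i-1}$ and has rank at most $w-i$. Its second choice is therefore awake and has rank at most $w-i+1$. The ball was also pending in all earlier steps, so if its second choice had already settled, it would have taken the ball. Hence both choices lie in $U_{i-1}$.

Fix a component $K$ of the stuck graph. By Claim~\ref{cl:components}, $|K|\leq S\ell\leq n^{1/4}$. Each bin in $U_i\cap K$ is a choice of more than $d/2$ balls that are pending in step $i$, and these balls have both choices in $U_{i-1}\cap K$. By Claim~\ref{cl:graph}(b),
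\[
\frac d2\,|U_i\cap K|\leq2\cdot\frac{\sqrt d}{4}\,|U_{i-1}\cap K|.
\]
Thus $|U_w\cap K|\leq S\ell\,d^{-w/2}<1$. So $U_w$ is empty, which means that every bin of rank $0$ has settled.
\end{proof}

Claims~\ref{cl:load} and~\ref{cl:settle} establish the load bound of Theorem~\ref{thm:main}.

\paragraph{Number of Messages.}
A ball in a batch is an edge of at most one tree. It takes part in one growth step and in $O(1)$ passes over that tree. In particular, it relays at most one offer. A free ball is offered at most once. If it gets stuck, it relays one notice when it stops being pending, and receives one if it is taken. So each ball sends and receives $O(1)$ messages in every execution, for a total of $O(m)$. A bin exchanges $O(1)$ messages with each ball that chose it, which is $O(d+\log n)$ messages w.h.p. Apart from batch numbers and the labels in $\A_{perfect}$, which need $O(\log n)$ bits, messages have constant size. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:perfect}. \qed

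\section{Lower Bound for $q$-Choice Algorithms}\label{sec:lower}
Consider a $q$-choice algorithm that runs for $r\geq1$ rounds. Let $\Gamma$ be the bipartite multigraph that joins each ball to its $q$ choices. We give all balls and bins unique identifiers, and we fix all port numberings and all random bits other than the choices. The bounds below hold for every such fixing. A ball that has not committed after $r$ rounds is put into its first choice.

Information travels at most two edges of $\Gamma$ per round. So the decision of a ball is a function of its \emph{view}, which consists of its own identifier and of the identifiers and ordered choices of all balls within distance $2r$.

An algorithm in which each ball contacts $O(1)$ new uniformly random bins per round, as in the lower bound of~\cite{LPY}, is an $O(r)$-choice algorithm. Corollary~\ref{cor:constant} therefore covers such algorithms too.

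\subsection{The Cost of High Probability}
\begin{lemma}\label{lem:tree}
Let $\Delta=qL+1$. If $(q\Delta)^{r+2}\leq(\ln n)/6$, then some bin has load greater than $L$ with probability at least $n^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\Tree$ be the rooted tree with bins at even depths and balls at odd depths, in which every ball has degree $q$, every bin of depth at most $2r$ has degree $\Delta$, and the bins of depth $2r+2$ are leaves. It has $x\leq(q\Delta)^{r+1}$ balls, $(q-1)x$ bins other than the root, and $y\leq x$ bins that are not leaves. Let $z$ be a uniformly random bin. Let $\mathcal E$ be the event that the neighborhood of $z$ of radius $2r+2$ in $\Gamma$ is isomorphic to $\Tree$, with $z$ as the root.

A \emph{labeling} of $\Tree$ assigns distinct identifiers to its balls and bins, and orders the $q$ edges of each ball. Given $z$, there are at least $(m/2)^x(n/2)^{(q-1)x}(q!)^x$ labelings with root $z$. The tree has at most $\Delta^x((q-1)!)^x$ automorphisms. Each labeling describes the neighborhood of $z$ with the same probability, namely $n^{-qx}(1-y/n)^{q(m-x)}\geq n^{-qx}e^{-2qdx}$. Since $1\leq qd\leq\Delta$ and $q\leq\Delta$,
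\[
\Pr[\mathcal E]\geq\Bigl(\frac{qd}{2^q\Delta}\Bigr)^xe^{-2qdx}\geq e^{-4\Delta x}.
\]

Conditioned on $\mathcal E$, we can generate the neighborhood by labeling $\Tree$ uniformly at random. Let $b$ be a ball adjacent to the root. Its view is the labeled subtree of radius $2r+1$ around $b$. The $q$ branches of this subtree at $b$ are isomorphic, and the distribution of the labels is invariant under permuting them. So $b$ commits to the root with probability exactly $1/q$.

Given $\mathcal E$, the load of $z$ thus has expectation $\Delta/q=L+1/q$ and is at most $\Delta$. It therefore exceeds $L$ with probability at least $1/(q\Delta)$. Overall, the algorithm fails with probability at least
\[
e^{-4\Delta x}/(q\Delta)\geq\exp\bigl(-3(q\Delta)^{r+2}\bigr)\geq n^{-1/2}.\qedhere
\]
\end{proof}

\subsection{The Cost of Small Slack}
\begin{lemma}\label{lem:slack}
Let $M=8(q^2d)^{2r+1}$. The maximal load is at most $L$ with probability at most $1/8+qM^2(s+1)/n$.
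\end{lemma}
\begin{proof}
Let $\Gamma^-$ be $\Gamma$ without ball $1$, and let $A$ be the set of choices of ball $1$. Note that $A$ is independent of $\Gamma^-$. Let $N_i(A)$ be the set of bins within distance $i$ of $A$ in $\Gamma^-$. The expected number of paths that start at a given bin, pass through $i$ balls and end at a bin is at most $(mn)^i(q^2/n^2)^i=(q^2d)^i$. Hence $\E|N_{4r}(A)|\leq q\sum_{i\leq2r}(q^2d)^i\leq M/8$, and $|N_{4r}(A)|>M$ has probability at most $1/8$.

Run the algorithm on $\Gamma^-$, that is, with ball $1$ silent and unallocated. Let $H$ be the set of bins that end with load below $L$ in this run. A ball whose view differs between $\Gamma^-$ and $\Gamma$ has all its choices in $N_{2r}(A)$. So the two runs give the same load to every bin outside $N_{2r}(A)$, and the total load of $N_{2r}(A)$ is larger by exactly one in the run on $\Gamma$.

Suppose that the run on $\Gamma$ has maximal load at most $L$ and that $|N_{4r}(A)|\leq M$. In that run at most $s$ bins have load below $L$, so $|H|\leq s+M$. In the run on $\Gamma^-$, the total load of $N_{2r}(A)$ is less than $L|N_{2r}(A)|$, so $N_{2r}(A)$ contains a bin $v\in H$. As $N_{2r}(\{v\})\subseteq N_{4r}(A)$, the set $A$ intersects
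\[
H'=\bigcup\bigl\{N_{2r}(\{v\}):v\in H,\ |N_{2r}(\{v\})|\leq M\bigr\},
\]
and $|H'|\leq(s+M)M\leq M^2(s+1)$. But $H'$ depends only on $\Gamma^-$. The probability that $H'$ is this small and is hit by $A$ is therefore at most $qM^2(s+1)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:tree}, $(q\Delta)^{r+2}>(\ln n)/6$, so $r=\Omega(\log\log n/\log(qL))$. By Lemma~\ref{lem:slack}, $qM^2\geq3n/(8(s+1))$. Since $qM^2\leq(qd)^{O(r)}$, this gives $r=\Omega(\log(n/(s+1))/\log(qd))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Both conditions are necessary by Theorem~\ref{thm:lower}. Conversely, suppose that $\log n$ and $n/(s+1)$ are at most $d^C$ for a constant integer $C$. If $s=0$, then $d\geq n^{1/C}$, and Theorem~\ref{thm:perfect} gives $O(1)$ rounds. If $s\geq1$, then $L-d=s/n\geq d^{-C}/2\geq d^{-C-1}$. In this case Theorem~\ref{thm:main} with $J=C+1$ gives $O(1)$ rounds. Its hypothesis $J\leq d^{1/100}$ holds because $d\geq(\log n)^{1/C}$.
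\end{proof}

\section{An Adaptive Algorithm}\label{sec:adaptive}
In this section we prove Theorem~\ref{thm:adaptive}. If $d^J\geq n^{1/200}$, then Theorem~\ref{thm:perfect} already gives $O(1)$ rounds. Otherwise we use the notation of Section~\ref{sec:cleanup}. We keep the portals, but let the excess balls look for them directly. The number of probes per ball grows as a tower, as in the algorithm of Lenzen and Wattenhofer~\cite{LW}.

Let $R=\lceil(c+2)\log_2n\rceil$, $r_0=\min\{k,R\}$ and $r_{i+1}=\min\{2^{r_i},R\}$. The algorithm is as follows.
\begin{enumerate}
\item Run Steps 1 and 2 of $\A_{two}$.
\item Each overloaded bin \emph{releases} one free ball per token. It has enough of them, since it contributed at most $4k^{21}\leq L$ balls to batches.
\item For $i=0,1,\ldots$, up to and including the first $i$ with $r_i=R$, do:
\begin{enumerate}
\item Each released ball that is not yet placed sends offers to $r_i$ uniformly and independently random bins.
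\item Portals pass offers to their holes as in $\A_{two}$. Each hole accepts only the first offer it ever receives.
\item A ball with accepted offers chooses one of them and moves to that portal, and the corresponding path is shifted.
\end{enumerate}
\end{enumerate}

\begin{claim}\label{cl:adaptive}
W.h.p., at most $N_i=\delta n(r_0/r_i)^2$ released balls are unplaced at the start of iteration $i$, and none is unplaced at the end.
\end{claim}
\begin{proof}
The bound holds for $i=0$. Assume that it holds up to iteration $i$. The sequence $r_j$ at least doubles in every step except possibly the last. So the number of offers up to and including iteration $i$ is at most
\[
\sum_{j\leq i}N_jr_j\leq3r_0\delta n\leq3k\delta n .
\]
Call an offer \emph{blocked} if it goes to a non-portal, or to a cell that received an offer in an earlier iteration or receives one from another ball in this iteration. A ball with an unblocked offer is placed. Condition on the past and on the offers of all other balls. By Claim~\ref{cl:portals}, the offers of a given ball are then blocked independently, each with probability at most $2\theta+3k\delta S\leq1/8$.

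Let $Z$ be the number of balls all of whose offers are blocked. Then $\E Z\leq\delta n8^{-r_i}$. If $r_i=R$, this gives $Z=0$ w.h.p. Otherwise $\E Z\leq N_{i+1}/2$, since $r_{i+1}^2\leq4^{r_i}$. Changing one offer affects the status of its own ball, of at most one other ball in the old cell, and of at most one other ball in the new cell. So $Z$ is a $3$-Lipschitz function of at most $n$ offers. As $N_{i+1}\geq n^{0.87}$, Lemma~\ref{lem:mcd} gives $Z\leq N_{i+1}$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Each placed ball removes a token and fills a distinct hole. By Claim~\ref{cl:adaptive}, the final load is thus at most $L$ w.h.p. Since $J$ is constant, Steps 1 and 2 and each iteration take $O(1)$ rounds. There are $O(1+\max\{0,\log^*n-\log^*k\})$ iterations, and $\log^*k\geq\log^*d-O(1)$. A ball sends at most $\sum_ir_i=O(\log n)$ offers, and w.h.p.\ there are at most $3k\delta n\leq n$ offers in total. Apart from offers and the replies to them, each ball handles $O(1)$ messages.
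\end{proof}

\section{Conclusion}
In the heavily loaded case, two non-adaptive choices and a constant number of messages per ball are enough to reach load $\lceil d+d^{-J}\rceil$. For constant $J$, the running time $\Theta(1+\log\log n/\log d)$ is optimal among algorithms with a constant number of choices.

Two questions remain open. First, our bounds do not match when $J$ grows. For example, if $n$ divides $m$ and $\ln^{50}n\leq d\leq n^{o(1)}$, we only know that a perfect two-choice allocation takes between $\Omega(\log n/\log d)$ and $O((\log n/\log d)^2)$ rounds. Second, perfect two-choice allocations exist already for $d\geq C\log n$~\cite{CRS}, and it would be interesting to extend Theorem~\ref{thm:perfect} to that whole range.

\end{document}
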